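# Causal Reasoning about Aggregate Variables: Axiomatizations and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable in a causal model is often an *aggregate*, that is, a function of a block of finer variables, and can then be set to a given value in many ways. Halpern's propositional language of counterfactuals, with finite ranges and no exogenous variables, is interpreted here over aggregates of recursive (acyclic) models. Three classes are considered: (1) aggregates of finite models in which the result of an intervention does not depend on how it is carried out, (2) all aggregates of finite models, (3) aggregates of possibly infinite, well-ordered models. The main result is that satisfiability is undecidable for the second and third classes, even with three variables, when the ranges are part of the input. Hence the second class has no effective complete axiomatization, and no algorithm decides whether a finite table of interventions and possible outcomes comes from a finite acyclic system. Complete axiomatizations are given for the first and third classes, and satisfiability for the first is shown to be NP-complete.

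## 1 INTRODUCTION

Structural equations give counterfactuals a precise meaning, and the resulting logic is well understood. Building on [Galles and Pearl 1998], Halpern [1998, 2000] axiomatized it for recursive models, for models with unique solutions, and for arbitrary models. All three logics are decidable, and satisfiability for recursive models is NP-complete. Halpern also raised two issues of interpretation:

- what kind of system a set of equations with feedback describes, and
- how to reason at a coarse level, where the other variables do not determine the value of a given variable.

One picture addresses both. The system is recursive when described in enough detail, but the variables we discuss are summaries. Price and demand affect each other because each summarizes a period in which many events take place in order. Fixing the average price need not determine demand, because many price histories have the same average. This view of feedback goes back to Strotz and Wold [1960] and Fisher [1970], and Halpern [2000] sketches a temporal version of it.

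I ask what the logic of counterfactuals is if this picture is taken literally. Each variable is a function of its own block of variables in a recursive model. A counterfactual holds if its consequent is true however its antecedent is implemented. The answer is different for each of three classes.

1. Suppose that the underlying model is finite and all implementations of an intervention give the same result. The logic then lies strictly between Halpern's logics for unique solutions and for recursive models. It is axiomatized by applying his recursiveness axiom to *pairs of values* rather than to variables. Satisfiability is NP-complete.

2. Suppose only that the underlying model is finite. Then satisfiability is undecidable, and there is no complete axiomatization that is effective uniformly in the signature. Three variables suffice for this, and two do not.

3. Suppose that the underlying model is well-ordered but may be infinite. Then there is again an effective complete axiomatization, but satisfiability remains undecidable.

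The second result is the main one. Its language is propositional, every variable has a finite range, and the underlying systems are finite, deterministic, and acyclic.

Halpern expected his results to extend easily to equations that allow several values. Axiomatizations are indeed known when such equations, or the sets of possible outcomes, are taken as primitive [Barbero 2023; Halpern and Peters 2022]. Those semantics do not require an underlying recursive system. The satisfiability problems for probabilistic causal languages studied by Mossé, Ibeling, and Icard [2021] and Dörfler et al. [2024] are decidable.

Spirtes and Scheines [2004] drew attention to the ambiguity of intervening on an aggregate. Rubenstein et al. [2017] and Beckers and Halpern [2019] define when one model abstracts another. The first class above is essentially that of Beckers and Halpern's constructive abstractions, with feedback allowed at the higher level. As far as I know, none of the three classes has been axiomatized before, nor has its decision problem been settled.

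The undecidability proof borrows from distributed computing. Naor and Stockmeyer [1995] showed that it is undecidable whether a labeling problem on grids can be solved locally. I also use the device of letting labels point to defects in a grid [Balliu et al. 2018]. The difficulty here is that the structures to be labeled are trees, with no grid given. The color reduction of Cole and Vishkin [1986] is used to recover one. Related labeling problems on words arise in modal unification [van Gool and Marti 2023].

Section 2 defines the models and the language, Section 3 gives the axiomatizations, and Section 4 treats the decision problems. Section 5 lists some open questions. The longer proofs are in the appendix.

## 2 SYNTAX AND SEMANTICS

**Tables and Causal Models** A *signature* $\mathcal S$ consists of a finite set $\mathcal X$ of variables and a finite range $V_X$, with $|V_X|\ge2$, for each $X\in\mathcal X$. There are no exogenous variables; equivalently, one context is fixed throughout. A *state* assigns a value to every variable. An *intervention* $I$ assigns values to a subset $\mathrm{dom}(I)$ of $\mathcal X$. A *table* associates with each $I$ a nonempty set $\mathrm{Out}(I)$ of states extending $I$, called the *outcomes* of $I$.

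A *causal model* $T$ has, for each $X$, an equation that gives $X$ as a function $F_X$ of the other variables. A *solution* for $I$ is a state that extends $I$ and satisfies the equations of the variables outside $\mathrm{dom}(I)$. Following Halpern, $\mathcal T_{\rm uniq}$ is the class of models in which every intervention has exactly one solution. The solutions of such a model form a table.

**Aggregates** A *micro-model* has a well-ordered set $\mathcal W$ of variables. Each has a nonempty range and an equation giving its value as a function of the earlier variables. If any set of micro-variables is held fixed, the remaining equations have a unique solution, by recursion along the order.

An *aggregate* over $\mathcal S$ consists of

- a micro-model,
- pairwise disjoint *blocks* $B_X\subseteq\mathcal W$ for $X\in\mathcal X$, which need not cover $\mathcal W$, and
- for each $X$, a *readout* $\tau_X$ that maps the settings of $B_X$ onto $V_X$.

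An *implementation* of $I$ fixes each block $B_X$, for $X\in\mathrm{dom}(I)$, at a setting whose readout is the value that $I$ gives to $X$. Solving the micro-model and applying the readouts then yields a state. The table of the aggregate takes $\mathrm{Out}(I)$ to be the set of states obtained from all implementations of $I$.

An aggregate is *finite* if $\mathcal W$ and all the micro-ranges are finite. The three classes are

1. $\mathcal A_{\rm uniq}$, the finite aggregates in which every intervention has just one outcome,
2. $\mathcal A_{\rm fin}$, the finite aggregates,
3. $\mathcal A$, all aggregates.

The last two are closed under *coarsening*, that is, composing each readout with a surjection onto another range. The outcomes of $I$ in the coarsened aggregate are the images of the outcomes of the interventions that map to $I$.

**Syntax** The language is Halpern's $\mathcal L^+$. Its formulas are Boolean combinations of formulas $[I]\varphi$, where $\varphi$ is a Boolean combination of atoms $X=x$. I write $\langle I\rangle\varphi$ for $\neg[I]\neg\varphi$, and $[\mathit{true}]\varphi$ when $I$ is empty. A state $v$ also stands for the formula $\bigwedge_X X=v_X$, and $X\in R$ abbreviates $\bigvee_{x\in R}X=x$.

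**Semantics** The formula $[I]\varphi$ is true in a table if $\varphi$ holds at every state in $\mathrm{Out}(I)$. The connectives have their usual meaning. A formula is true in an aggregate if it is true in its table.

**Example 2.1:** Take binary micro-variables with equations $A=1$, $B=0$, $C=A$. Let $X=A+B$ and $Y=C$. Then $[\mathit{true}](X=1\wedge Y=1)$ holds. However, $[X\leftarrow1](Y=1)$ fails, since $X\leftarrow1$ can be implemented by $A=0$, $B=1$. Thus the Galles–Pearl composition axiom is not valid in $\mathcal A_{\rm fin}$. ∎

**Example 2.2:** Take binary micro-variables with $X_0=Y_0=0$, $X_{t+1}=Y_t$, and $Y_{t+1}=X_t$ for all $t\ge0$. Let $X=\max_tX_t$ and $Y=\max_tY_t$. Setting either of $X,Y$ to 1 makes the other 1, but both are 0 if nothing is set. Thus their reversibility axiom is not valid in $\mathcal A$. ∎

## 3 COMPLETE AXIOMATIZATIONS

The following axioms of Halpern survive aggregation. I keep his numbering and state D3 for complete states.

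- **D0.** Instances of propositional tautologies.
- **D1.** $[I](X=x\Rightarrow X\ne x')$, for $x\ne x'$.
- **D2.** $[I](X\in V_X)$.
- **D3.** $\langle I\rangle v\Rightarrow\langle I;X\leftarrow v_X\rangle v$, for $X\notin\mathrm{dom}(I)$.
- **D4.** $[I](X=x)$, if $I$ assigns $x$ to $X$.
- **D7.** $([I]\varphi\wedge[I](\varphi\Rightarrow\psi))\Rightarrow[I]\psi$.
- **D8.** $[I]\varphi$, if $\varphi$ is a tautology.

Let $\mathrm{AX}_0$ consist of these axioms and modus ponens. D3 is sound because fixing a block at the setting it already has leaves the micro-solution unchanged. The others hold in every table.

To describe $\mathcal A_{\rm uniq}$, define a *contrast* to be a triple $(X,x,x')$ of a variable and two distinct values. The *contrast graph* of a causal model has an arc from $(X,x,x')$ to $(Y,y,y')$ if $X\neq Y$ and, for some assignment $z$ to $\mathcal X-\{X,Y\}$,
$$F_Y(x,z)=y\quad\text{and}\quad F_Y(x',z)=y'.$$

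A *grading* consists of equivalence relations $\sim_0\supseteq\sim_1\supseteq\dots\supseteq\sim_L$ on each range, where $\sim_0$ relates all values and $\sim_L$ is equality. The relations extend to tuples componentwise. A model is *graded* if it has a grading such that, for all $Y$ and $t<L$,
$$z\sim_t z'\ \text{ implies }\ F_Y(z)\sim_{t+1}F_Y(z').\tag{1}$$

**Theorem 3.1:** *The following are equivalent for a causal model $T$:*

*(a) $T\in\mathcal T_{\rm uniq}$, and its table is that of a finite aggregate;*

*(b) the contrast graph of $T$ is acyclic;*

*(c) $T$ is graded.*

*In (c), $L$ can be taken to be the number of contrasts. Moreover, every aggregate in $\mathcal A_{\rm uniq}$ has the table of such a model.*

**Proof:** See the appendix. ∎

The equivalence of (b) and (c) is an analogue of the classical test for definite automata [Perles, Rabin, and Shamir 1963].

**Example 3.2:** The theorem separates Halpern's two examples of feedback with unique solutions. In his Example 3.1, three variables with range $\{0,1,2\}$ form a ring. Each is 2 if its neighbor is 1, and is 0 otherwise. Every arc ends in a contrast between 0 and 2, and no arc leaves such a contrast. So this model is an aggregate of a finite recursive one.

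His Example 2.1 has $X=Y$ and $Y=-X$ on $\{-1,0,1\}$. Its contrast graph contains the cycle
$$(X,0,1)\to(Y,0,-1)\to(X,0,-1)\to(Y,0,1)\to(X,0,1),$$
so no finite aggregate has its table. ∎

For $X\ne Y$, let $(X,x,x')\rightsquigarrow(Y,y,y')$ abbreviate
$$\bigvee_z\big([z;X\leftarrow x](Y=y)\wedge[z;X\leftarrow x'](Y=y')\big),$$
where $z$ ranges over assignments to $\mathcal X-\{X,Y\}$. Let $\mathrm{AX}_1$ be $\mathrm{AX}_0$ together with the following axioms.

- **D10.** $\langle I\rangle\mathit{true}\wedge\bigvee_{x\in V_X}[I](X=x)$. (unique outcomes)
- **CR.** $\neg(c_0\rightsquigarrow c_1\wedge\dots\wedge c_{k-1}\rightsquigarrow c_k\wedge c_k\rightsquigarrow c_0)$, for contrasts $c_0,\dots,c_k$. (contrastive recursiveness)

**Theorem 3.3:** *$\mathrm{AX}_1$ is sound and complete for $\mathcal L^+$ with respect to $\mathcal A_{\rm uniq}$.*

**Proof:** See the appendix. ∎

When outcomes are not unique, a different consequence of recursiveness is needed. Several copies of a recursive system can be run side by side, with an intervention in one copy implemented by imitating a block in another. Even if the imitation is circular, all the copies can be solved together, in the order of the micro-variables.

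Formally, a *network* has a finite set of *nodes*, each with a *sort* in $\mathcal X$, and a finite set of *experiments*. An experiment $e$ consists of a set $S_e\subseteq\mathcal X$ and a node $e(X)$ of sort $X$ for each $X\in\mathcal X$. The node $e(X)$ is an *input* of $e$ if $X\in S_e$, and an *output* otherwise. Each node must be an output of at most one experiment. A node that is an output of none is a *source*, and comes with a prescribed value.

A *valuation* $\nu$ gives each node a value in the range of its sort, and gives each source its prescribed value. Let $\nu_e$ be the state $X\mapsto\nu(e(X))$, and let $I_{\nu,e}$ be its restriction to $S_e$. Let $\mathrm{AX}_2$ be $\mathrm{AX}_0$ together with the following axioms.

- **Act.** $\bigvee_{x\in V_X}[\mathit{true}](X=x)$. (unique actual state)
- **Net.** $\bigvee_\nu\bigwedge_e\langle I_{\nu,e}\rangle\nu_e$, for each network. (joint solvability)

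For example, Net rules out binary variables such that $Y$ copies $X$ when $Z$ is set to 0, while $X$ negates $Y$ when $Z$ is set to 1. To see this, take one experiment of each kind and feed the output of each into the other. Such behavior is possible in $\mathcal T_{\rm uniq}$.

**Theorem 3.4:** *$\mathrm{AX}_2$ is sound and complete for $\mathcal L^+$ with respect to $\mathcal A$. It remains complete for aggregates whose micro-variables have finite ranges and order type $\omega$.*

**Proof:** See the appendix. ∎

The readouts in the completeness proof come from a compactness argument, and are not claimed to be measurable. The remaining class, $\mathcal A_{\rm fin}$, has no theorem of this kind, as the next section shows.

## 4 DECISION PROCEDURES

A fixed signature has only finitely many tables. As in Halpern's hardness results, the signature is therefore taken to be part of the input, with its ranges listed explicitly.

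**Theorem 4.1:** *Satisfiability of $\mathcal L^+$ formulas in $\mathcal A_{\rm uniq}$ is NP-complete.*

**Proof:** For hardness, a propositional formula $\varphi$ over binary variables is satisfiable iff $[\mathit{true}]\varphi$ is.

For the upper bound, let $I_1,\dots,I_k$ be the interventions in the formula. Guess a state $v_i$ extending each $I_i$, and a grading in which $L$ is the number of contrasts. Check that the formula is true with these outcomes. Check also that, for all $i,j$, all $Y\notin\mathrm{dom}(I_i)\cup\mathrm{dom}(I_j)$, and all $t<L$,
$$v_i\sim_t v_j\text{ on }\mathcal X-\{Y\}\ \text{ implies }\ (v_i)_Y\sim_{t+1}(v_j)_Y.$$
By Theorem 3.1, some guess passes if the formula is satisfiable.

Conversely, suppose that a guess passes. To define $F_Y(z)$, consider the indices $i$ with $Y\notin\mathrm{dom}(I_i)$. If there are none, let $F_Y$ be constant. Otherwise let $t(z,i)$ be the largest $t$ with $z\sim_t v_i$ on $\mathcal X-\{Y\}$. Choose the least $i$ that maximizes $t(z,i)$, and put $F_Y(z)=(v_i)_Y$. By the second check, each $v_i$ is a solution for $I_i$.

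Suppose that $z\sim_t z'$. If some $t(z,i)\ge t$, then the states chosen for $z$ and $z'$ are $\sim_t$-related on $\mathcal X-\{Y\}$. If not, then $t(z,i)=t(z',i)$ for all $i$, and the same state is chosen. Either way (1) holds, so Theorem 3.1 supplies an aggregate. ∎

I now come to the main result.

**Theorem 4.2:** *Let $\mathcal K$ be any class with $\mathcal A_{\rm fin}\subseteq\mathcal K\subseteq\mathcal A$. Given a signature with three variables and a formula of $\mathcal L^+$, it is undecidable whether the formula is satisfiable in $\mathcal K$. This holds even for conjunctions of formulas $[I](X\in R)$ in which $I$ sets the two variables other than $X$.*

**Proof:** See the appendix. ∎

Such a conjunction is just a system of three structural equations that may allow several values. The theorem says that no algorithm can tell whether some acyclic system obeys them.

The idea of the proof is as follows. The micro-state behind a value of $X$ can be a tree that records how the value was produced, but a finite recursive model retains only a bounded number of its levels. So to build a finite aggregate, we label trees according to given rules while looking only boundedly deep.

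The rules are contradictory on a correctly tiled torus, and Net forces every aggregate to face any such torus. The rules are relaxed near an *alarm*, which certifies either a tiling error or a difference between two subtrees that would coincide in a grid. If the tiles cannot tile the plane, every tree has a defect within a bounded distance of its root. That bound cannot be computed from the tiles, so the labels cannot record the subtrees being compared. Color reduction shows that a constant number of colors is nevertheless enough to certify the differences.

**Corollary 4.3:** *Even for signatures with three variables:*

*(a) the set of pairs $(\mathcal S,\varphi)$ with $\varphi$ valid in $\mathcal A_{\rm fin}$ is not recursively enumerable, so no axiom system that is effective uniformly in $\mathcal S$ is sound and complete for $\mathcal A_{\rm fin}$;*

*(b) it is undecidable whether a given table is the table of a finite aggregate;*

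*(c) no computable function of $(\mathcal S,\varphi)$ bounds the size of a smallest finite aggregate satisfying $\varphi$, when one exists.*

**Proof:** Finite aggregates can be enumerated and their tables computed, so the invalid formulas are recursively enumerable. If the valid ones were too, satisfiability would be decidable. This proves (a). An algorithm for (b) would decide satisfiability, by testing each table over $\mathcal S$. A bound as in (c) would decide it by exhaustive search. ∎

Three variables are needed. Given a table over $\{X,Y\}$, form a directed graph on the disjoint union of $V_X$ and $V_Y$. Include the arc $x\to y$ if $(x,y)\in\mathrm{Out}(X\leftarrow x)$, and the arc $y\to x$ if $(x,y)\in\mathrm{Out}(Y\leftarrow y)$.

**Proposition 4.4:** *A table over two variables is the table of a finite aggregate iff the empty intervention has a single outcome $(x^*,y^*)$, the arcs $x^*\to y^*$ and $y^*\to x^*$ are present, and every vertex has a path to $x^*$. Hence satisfiability in $\mathcal A_{\rm fin}$ is decidable for two variables.*

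**Proof:** In a finite aggregate, the first two conditions follow from Act and D3. For the third, fix one block at any setting and record the resulting setting of the other. Then fix the other block at that setting, and continue alternately. After $k$ steps, the current setting agrees with the actual solution on those of the first $k$ micro-variables that lie in its block. The readouts thus trace a path that reaches $x^*$.

Conversely, choose $y^*$ as the successor of $x^*$, and for every other vertex choose a successor closer to $x^*$. For each arc, add a new value to the range containing its tail, and let its successor be the head of the arc. The successors define equations $F_X$ and $F_Y$. Every orbit reaches $x^*$, so the contrast graph is acyclic. Apply Theorem 3.1, and coarsen by mapping each new value to the tail of its arc. The result has the given table. ∎

## 5 CONCLUSION

Regarding a causal model as a summary of an acyclic system has definite logical consequences. If the system is finite and interventions are unambiguous, those consequences come down to one acyclicity condition, and reasoning is no harder than in recursive models. If interventions may be ambiguous, the consequences for finite systems cannot be effectively listed. The common assumption that it does not matter how a variable is set is thus enough to take the problem from undecidable to NP-complete.

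Some questions remain. The proof of Theorem 4.2 uses few variables with large ranges, and I do not know whether the theorem holds for many binary variables. It does cover infinite systems with measurable readouts, since these form a class between $\mathcal A_{\rm fin}$ and $\mathcal A$, but I do not know whether that class has an effective axiomatization. I have also not treated formulas that compare different exogenous contexts.

## A PROOFS

### Proof of Theorem 3.1

Given an aggregate $A\in\mathcal A_{\rm uniq}$, define a model $T_A$ by letting $F_Y(z)$ be the value of $Y$ in the outcome of setting all other variables to $z$. I first show that the contrast graph of $T_A$ is acyclic.

For a contrast $c=(X,x,x')$, consider the pairs of settings $p,p'$ of $B_X$ with readouts $x,x'$. Each pair has a first micro-variable at which it differs. Let $\mathrm{time}(c)$ be the latest of these micro-variables, which exists because $A$ is finite.

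Suppose that $z$ witnesses an arc from $c$ to $c'=(Y,y,y')$. Take $p,p'$ attaining $\mathrm{time}(c)$, and combine each with the same implementation of $z$. The two micro-solutions agree before $\mathrm{time}(c)$. Their settings of $B_Y$ have readouts $y$ and $y'$, and $B_Y$ is disjoint from $B_X$, so these settings first differ strictly later. Hence $\mathrm{time}(c')>\mathrm{time}(c)$, and there is no cycle.

**(a) ⇒ (b).** If $T$ has the table of $A$, then $T=T_A$.

**(b) ⇒ (c).** Let $h(c)$ be the number of arcs in a longest path ending at $c$. Let $\sim_t$ be the equivalence relation on $V_X$ generated by the pairs $(x,x')$ with $h(X,x,x')\ge t$. This is a grading, with $L$ the number of contrasts. Note that $h(X,x,x')=h(X,x',x)$.

If $z\sim_t z'$, we can pass from $z$ to $z'$ by changing one coordinate at a time along generating pairs. Each change either preserves $F_Y$ or changes it along a contrast with $h\ge t+1$. This gives (1).

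**(c) ⇒ (a).** By (1) and induction, two solutions for the same intervention are $\sim_t$-related for every $t$. So there is at most one solution.

Give $X$ a block of micro-variables $X_1,\dots,X_L$, each with range $V_X$, and order all micro-variables by subscript, breaking ties arbitrarily. Let $d_0(X)$ be a fixed element of $V_X$, and put
$$d_t(X)=\begin{cases}X_t&\text{if }X_t\sim_{t-1}d_{t-1}(X),\\ d_{t-1}(X)&\text{otherwise.}\end{cases}$$
For every setting of the micro-variables, the states $d_t$ satisfy $d_t\sim_{t-1}d_{t-1}$. Take $d_L(X)$ as the readout. It is onto, as constant settings show. The micro-equations are $X_t=F_X(d_{t-1})$, where $F_X$ ignores the $X$ coordinate.

Suppose that the block of $X$ is not fixed. Then $d_t(X)=X_t$ for all $t\geq 1$. This is clear for $t=1$. For $t>1$, (1) gives $X_t\sim_{t-1}X_{t-1}=d_{t-1}(X)$. By (1) once more,
$$d_L(X)=F_X(d_{L-1})=F_X(d_L).$$
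Every outcome of $I$ is therefore a solution of $T$ for $I$. So solutions exist, and the two tables coincide.

Finally, if $A\in\mathcal A_{\rm uniq}$, then $T_A$ satisfies (b), and hence has unique solutions. By D3, each outcome in $A$ is a solution of $T_A$. So $A$ has the table of $T_A$. ∎

### Proofs of Theorems 3.3 and 3.4

Both completeness proofs follow Halpern in building a model from a maximal consistent set $C$. Both systems prove $\langle I\rangle\mathit{true}$; for $\mathrm{AX}_2$, use a network with one experiment.

By D1, D2, D4, D7, and D8, the formula $\langle I\rangle\varphi$ is provably equivalent to the disjunction of the formulas $\langle I\rangle v$, over the states $v$ that extend $I$ and satisfy $\varphi$. It follows that $C$ is exactly the set of formulas true in the table
$$\mathrm{Out}_C(I)=\{v:\langle I\rangle v\in C\}.$$
It remains to find an aggregate with this table.

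**Theorem 3.3.** Soundness follows from Theorem 3.1. For completeness, D10 makes each $\mathrm{Out}_C(I)$ a singleton. Define $T$ from the interventions that set all variables but one. By CR, its contrast graph is acyclic. So $T$ has unique solutions, and its table is that of a finite aggregate. By D3, the member of $\mathrm{Out}_C(I)$ is a solution of $T$ for $I$. Thus that table is $\mathrm{Out}_C$. ∎

**Theorem 3.4.** Act is clearly sound. For Net, fix an aggregate and a network. For each source, choose a setting of its block with the prescribed readout. Take one copy of the micro-model for each experiment, and define all the copies simultaneously by recursion on the micro-variable $W$.

In copy $e$, use the equation of $W$, unless $W\in B_X$ for some $X\in S_e$. In that case there are two possibilities. If $e(X)$ is a source, use its chosen setting. If $e(X)$ is an output of $e'$, use the value that the equation of $W$ gives in copy $e'$. In every case only earlier micro-variables are consulted.

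Each node now has a single setting of its block, and copy $e$ is the micro-solution obtained by fixing the input blocks of $e$. The readouts give a valuation that satisfies Net.

For completeness, let $O_S$ be the union of the sets $\mathrm{Out}_C(I)$ with $\mathrm{dom}(I)=S$. By D3, $S\subseteq S'$ implies $O_S\subseteq O_{S'}$. By Act, $O_\emptyset$ is a singleton. The set $O_{\mathcal X}$ contains every state. Call a pair $(S,v)$ with $v\in O_S$ a *requirement*.

Give $X$ the block $X_0,X_1,X_2,\dots$. The range of $X_0$ consists of 0 and the requirements. The range of $X_{t+1}$ is the product of the ranges of all the $Y_t$. The equations are
$$X_0=0,\qquad X_{t+1}=(Y_t)_{Y\in\mathcal X}.$$
Call a setting $p$ of all the micro-variables a *run*. Let $p_X$ be its restriction to $B_X$, and let $S_p$ be the set of $X$ such that some equation of $B_X$ fails in $p$. If $X\notin S_p$, then $p_X$ determines the whole of $p$.

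For each requirement $\rho=(S,v)$, choose a run $p^\rho$ by fixing the blocks in $S$ at settings that begin with $\rho$ and solving for the rest. Then $S_{p^\rho}=S$. Runs chosen for different requirements have no block setting in common.

Now form an infinite network. Its nodes of sort $X$ are the settings of $B_X$. Its experiments are the runs $p$ other than the $p^\rho$, with input set $S_p$ and nodes $p_X$. Each node is an output of at most one experiment, and each $p^\rho_X$ is a source. For $\rho=(S,v)$, prescribe the value $v_X$ for $p^\rho_X$. Give the other sources arbitrary values.

Since $C$ contains every instance of Net, any finitely many of the conditions $\nu_p\in O_{S_p}$ can be met by a valuation. The ranges are finite, so by compactness some valuation meets them all. Use it to define the readouts. They are onto, because $O_{\mathcal X}$ contains every state.

If $p$ results from fixing the blocks in $S$, then $S_p\subseteq S$, so its readout lies in $O_{S_p}\subseteq O_S$. Conversely, each $v\in O_S$ is the readout of $p^{(S,v)}$. The table of this aggregate is therefore $\mathrm{Out}_C$. ∎

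### Proof of Theorem 4.2

A *domino system* $\mathcal D$ consists of a finite nonempty set $D$ of tiles and relations $\mathit{Hor},\mathit{Ver}\subseteq D\times D$. A *tiling* assigns tiles to cells so that each tile is $\mathit{Hor}$-related to its right neighbor and $\mathit{Ver}$-related to its upper neighbor. I use the following theorem of Gurevich and Koryakov [1972]; see also [Börger, Grädel, and Gurevich 1997, Section 3.1].

> No decidable set contains all domino systems that fail to tile $\mathbb Z^2$ while containing no domino system that tiles a torus $\mathbb Z_P^2$ for some $P\geq 1$.

It thus suffices to compute from $\mathcal D$ a formula $\varphi_{\mathcal D}$ of the required form that is

- unsatisfiable in $\mathcal A$ if $\mathcal D$ tiles a torus (Lemma A.1), and
- satisfiable in $\mathcal A_{\rm fin}$ if $\mathcal D$ does not tile $\mathbb Z^2$ (Lemma A.4).

**The labeling rules.** There are three directions, $r$ (right), $u$ (up), and $b$ (diagonally back). Let $\Omega=\{rub,\,urb,\,bur\}$. Each of these words describes a closed walk in the grid, and each direction begins one of them.

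A *letter* is a triple $a=(d,\alpha,\beta)\in D\times\{0,1\}^2$. A *label* $q$ has the components

- $\mathrm{tile}(q)\in D$,
- $\mathrm{row}(q)\in\{0,1\}$,
- $\mathrm{col}(q)\in\{0,1,\mathit{off}\}$,
- colors $c_{w,0}(q),c_{w,1}(q),c_{w,2}(q)\in\{1,\dots,8\}$, for each $w\in\Omega$.

Let $Q$ be the set of labels. Write $w=w_1w_2w_3$ for $w\in\Omega$. A quadruple $(q;q_r,q_u,q_b)$ of labels has an *alarm* if at least one of the following holds:

- $(\mathrm{tile}(q),\mathrm{tile}(q_r))\notin\mathit{Hor}$,
- $(\mathrm{tile}(q),\mathrm{tile}(q_u))\notin\mathit{Ver}$,
- $c_{w,0}(q)\ne c_{w,2}(q_{w_1})$ for some $w\in\Omega$.

For $a=(d,\alpha,\beta)$, let $R_a(q_r,q_u,q_b)$ be the set of labels $q$ that obey the following rules, where $\oplus$ is addition mod 2.

- **R1.** $\mathrm{tile}(q)=d$.
- **R2.** $c_{w,1}(q)=c_{w,0}(q_{w_3})$ and $c_{w,2}(q)=c_{w,1}(q_{w_2})$, for all $w\in\Omega$.
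- **R3.** If there is no alarm and $\mathrm{col}(q)\ne\mathit{off}$, then $\mathrm{col}(q_u)\ne\mathit{off}$ and $\mathrm{col}(q)=\mathrm{col}(q_u)\oplus\beta$.
- **R4.** If $\mathrm{col}(q)=\mathit{off}$, then $\mathrm{row}(q)=\mathrm{row}(q_r)\oplus\alpha$.

The purpose of R2 is to relay colors, so that the last alarm condition compares the colors at the two ends of the walk $w$.

**The formula.** The variable $X$ has range $Q$. The variables $Y$ and $Z$ range over lists $(a,q_1,\dots,q_j)$ consisting of a letter and $j$ labels, where $0\le j\le3$. Call $j$ the *length* of the list, and write $zq$ for the result of appending $q$ to $z$. Let $\varphi_{\mathcal D}$ be the conjunction of all the formulas
$$\begin{aligned}
&[X\leftarrow q;\,Y\leftarrow y]\,(Z=y),\\
&[X\leftarrow q;\,Z\leftarrow z]\,(Y=zq),\quad\text{for } z \text{ of length less than }3,\\
&[Y\leftarrow(a,q_r,q_u,q_b);\,Z\leftarrow z]\,\big(X\in R_a(q_r,q_u,q_b)\big).
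\end{aligned}$$

**Lemma A.1:** *If $\mathcal D$ tiles a torus, then no aggregate satisfies $\varphi_{\mathcal D}$.*

**Proof:** Fix a tiling of $\mathbb Z_P^2$. For a cell $g$, let $gr=g+(1,0)$, $gu=g+(0,1)$, and $gb=g-(1,1)$. Let $a_g=(d,\alpha,\beta)$, where $d$ is the tile at $g$, $\alpha=1$ iff the first coordinate of $g$ is 0, and $\beta=1$ iff the second is 0.

Build a network with nodes $x_g$, $y_g^1,y_g^2,y_g^3$, and $z_g^0,z_g^1,z_g^2$ for each cell $g$, of sorts $X$, $Y$, and $Z$ respectively. The node $z_g^0$ is a source with value $(a_g)$. Writing $(g_1,g_2,g_3)=(gr,gu,gb)$, include experiments with

- inputs $x_{g_j},z_g^{j-1}$ and output $y_g^j$, for $j=1,2,3$;
- inputs $x_g,y_g^j$ and output $z_g^j$, for $j=1,2$;
- inputs $y_g^3,z_g^0$ and output $x_g$.

Suppose that an aggregate satisfies $\varphi_{\mathcal D}$. Since Net is sound, some valuation makes every experiment a possible outcome. Let $q_g$ be the value of $x_g$. The conjuncts of $\varphi_{\mathcal D}$ give
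$$q_g\in R_{a_g}(q_{gr},q_{gu},q_{gb})\quad\text{for every }g.$$
By R2, $c_{w,2}(q_{gw_1})=c_{w,0}(q_{gw})=c_{w,0}(q_g)$. By R1, the tiles match. So no cell has an alarm.

If $\mathrm{col}(q_g)\ne\mathit{off}$, then applying R3 around the column of $g$ gives $\mathrm{col}(q_g)=\mathrm{col}(q_g)\oplus1$. Hence $\mathrm{col}(q_g)=\mathit{off}$ for all $g$. Applying R4 around a row now gives $\mathrm{row}(q_g)=\mathrm{row}(q_g)\oplus1$, a contradiction. ∎

**Trees.** A *tree* is either a *leaf* $q\in Q$ or an *internal* tree $a(t_r,t_u,t_b)$, where $a$ is a letter and $t_r,t_u,t_b$ are trees. All trees are finite. For a word $w$ in the directions, $tw$ denotes the subtree reached by following $w$ from the root, if there is one.

Let $t\approx_0t'$ for all trees. Let $t\approx_{k+1}t'$ if they are the same leaf, or if they have the same root letter and corresponding children are $\approx_k$-related. Each $\approx_k$ has finitely many classes. By induction on $|w|$,
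$$\text{if }t\approx_kt',\ |w|\le k,\text{ and }tw\text{ exists, then }t'w\text{ exists and }tw\approx_{k-|w|}t'w.\tag{2}$$

Call a function on trees *local* if it is constant on the $\approx_k$-classes for some $k$. Any function of finitely many local functions is local. By (2), if $f$ is local, then so is $t\mapsto f(tw)$, with a special value when $tw$ does not exist.

The next lemma is the Cole–Vishkin reduction. What matters is that the number of colors does not depend on $m$.

**Lemma A.2:** *For every $m$ and every word $w$, there is a local function $\gamma_w$ with values in $\{1,\dots,6\}$ such that $\gamma_w(t)\ne\gamma_w(tw)$ whenever $tw$ exists and $t\not\approx_m tw$.*

**Proof:** Mapping each tree to its $\approx_m$-class gives a local function with the required property, except that it may have too many values. Suppose that $\gamma$ is such a function with $N\ge7$ values, written as strings of $\lceil\log_2N\rceil$ bits.

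Let $i(t)$ be the first position at which $\gamma(t)$ and $\gamma(tw)$ differ. Put $i(t)=1$ if they are equal or $tw$ does not exist. Let $\gamma'(t)$ be the pair consisting of $i(t)$ and the bit of $\gamma(t)$ in that position. Then $\gamma'$ is local.

If $\gamma(t)\ne\gamma(tw)$, then $\gamma'(t)\ne\gamma'(tw)$: either the positions differ, or the positions agree and the bits differ. Moreover, $\gamma'$ has at most $2\lceil\log_2N\rceil<N$ values. Repeat until at most six remain. ∎

**Lemma A.3:** *If $\mathcal D$ does not tile $\mathbb Z^2$, there is a local function $\lambda$ from trees to $Q$ such that $\lambda(q)=q$ for each leaf $q$, and*
$$\lambda\big(a(t_r,t_u,t_b)\big)\in R_a\big(\lambda(t_r),\lambda(t_u),\lambda(t_b)\big).$$

**Proof:** By compactness, there is an $n$ such that $\mathcal D$ does not tile $\{0,\dots,n\}^2$. Put $m=4n+1$, and take $\gamma_w$ from Lemma A.2 for each $w\in\Omega$. I write $\mathrm{tile}(t)$ for $\mathrm{tile}(\lambda(t))$, and similarly for the other components. On leaves they are prescribed. For an internal tree $t$ with root letter $(d,\alpha,\beta)$, they are defined in three stages.

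*Tiles and colors.* Proceed by recursion on height. Define $\mathrm{tile}(t)$, $c_{w,1}(t)$, and $c_{w,2}(t)$ by R1 and R2. Call $t$ *$w$-deep* if $tw$ exists and is internal. If $t$ is $w$-deep, put $c_{w,0}(t)=\gamma_w(t)$. Otherwise let $c_{w,0}(t)$ be the least element of $\{7,8\}$ different from $c_{w,2}(tw_1)$.

In the second case, one of $tw_1$, $tw_1w_2$, $tw$ is a leaf, and by R2 the value $c_{w,2}(tw_1)$ is a component of that leaf. So $c_{w,0}$ is local, and hence so are $c_{w,1}$ and $c_{w,2}$.

These components determine whether the labels of $t$ and its children have an alarm, so having an alarm is a local property of $t$. Call an internal tree *quiet* if it has none. Then
$$\text{a quiet tree }t\text{ is }w\text{-deep and satisfies }t\approx_m tw,\text{ for all }w\in\Omega.\tag{3}$$
Indeed, a tree that is not $w$-deep has an alarm by construction. If $t$ is $w$-deep and quiet, then
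$$\gamma_w(t)=c_{w,2}(tw_1)=c_{w,0}(tw).$$
This color is at most 6, so it equals $\gamma_w(tw)$, and Lemma A.2 gives $t\approx_m tw$. Since each direction begins a word of $\Omega$, (3) also shows that all children of a quiet tree are internal.

*Columns.* Call $t$ *lit* if, for some $0\le j\le n$, the subtree $tu^j$ exists, is internal, and has an alarm. Put
$$\mathrm{col}(t)=\begin{cases}\mathit{off}&\text{if }t\text{ is not lit},\\0&\text{if }t\text{ has an alarm},\\ \mathrm{col}(tu)\oplus\beta&\text{if }t\text{ is lit and quiet}.\end{cases}$$
In the last case $tu$ is lit as well, and the recursion reaches an alarm within $n$ steps. So $\mathrm{col}$ is local, and R3 holds.

*Rows.* Put $\mathrm{row}(t)=0$ if $t$ is lit, and $\mathrm{row}(t)=\mathrm{row}(tr)\oplus\alpha$ otherwise. Then R4 holds. To see that $\mathrm{row}$ is local, it suffices to show that for every internal $t$, some $tr^i$ with $0\le i\le n$ is lit.

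Suppose not. Children of quiet trees are internal, so by induction all the trees
$$t_{i,j}=tr^iu^j\qquad(0\le i,j\le n)$$
exist, are internal, and are quiet. I claim that
$$t_{i,j}\,r\approx_{m-4j}t_{i+1,j}\qquad(0\le i<n,\ 0\le j\le n).\tag{4}$$
For $j=0$ the two trees are equal. Assume (4) for some $j<n$, and put $k=m-4j\ge5$, $s=t_{i,j}$, and $s'=t_{i+1,j+1}$. By (2), $s\,ru\approx_{k-1}s'$. Applying (2) again, and (3) at $s'$, gives
$$s\,rubur\ \approx_{k-4}\ s'\,bur\ \approx_m\ s'.$$
By (3) at $s$, we have $s\,rub\approx_m s$, so (2) also gives
$$s\,rubur\ \approx_{m-2}\ s\,ur\ =\ t_{i,j+1}\,r.$$
Together these prove (4) for $j+1$.

Since $m-4j\ge1$, the trees $t_{i,j}r$ and $t_{i+1,j}$ have the same root letter, and so the same tile. Also $t_{i,j}u=t_{i,j+1}$. As every $t_{i,j}$ is quiet, the map $(i,j)\mapsto\mathrm{tile}(t_{i,j})$ is a tiling of $\{0,\dots,n\}^2$. This contradicts the choice of $n$. ∎

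**Lemma A.4:** *If $\mathcal D$ does not tile $\mathbb Z^2$, then some finite aggregate satisfies $\varphi_{\mathcal D}$.*

**Proof:** Take $\lambda$ from Lemma A.3, and choose $L\ge1$ so that $\lambda$ is constant on the $\approx_L$-classes. Let $M$ be the finite set of these classes. Both $\lambda$ and the operations $a(\cdot,\cdot,\cdot)$ are well defined on $M$.

Define a causal model $T'$ in which $X$ has range $M$, while $Y$ and $Z$ range over lists of a letter and at most three elements of $M$. Its equations are as follows.

- $Z=Y$.
- $Y$ is $Z$ with $X$ appended if $Z$ has length less than 3, and is a fixed list of length 3 otherwise.
- $X=a(t_1,t_2,t_3)$ if $Y=(a,t_1,t_2,t_3)$, and $X$ is a fixed leaf if $Y$ has length less than 3.

I show that the contrast graph of $T'$ is acyclic. Its arcs have the types $Y\to Z$, $Z\to Y$, $X\to Y$, and $Y\to X$.

Call a contrast *mixed* if it consists of two lists of different lengths. An arc into a mixed contrast must come from a mixed contrast. Along such arcs, the smaller length is preserved by $Y\to Z$ and increased by $Z\to Y$. So no cycle contains a mixed contrast.

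Assign a *depth* to each other contrast. For two elements of $M$, it is the largest $k<L$ for which they are $\approx_k$-related. For two lists of equal length, it is $-1$ if their letters differ, and otherwise the largest $k<L$ for which all corresponding entries are $\approx_k$-related.

Among these contrasts, arcs of type $Y\to X$ increase the depth by one, and all other arcs preserve it. A cycle therefore cannot pass through $X$. Nor can it alternate between $Y$ and $Z$, since each arc of type $Z\to Y$ increases the length. So there is no cycle.

By Theorem 3.1, $T'$ has the table of a finite aggregate. Coarsen this aggregate by applying $\lambda$ to the value of $X$ and to the tree entries of the lists. These maps are onto, since $\lambda(q)=q$ for every leaf $q$. The equations for $Z$ and $Y$ give the first two groups of conjuncts of $\varphi_{\mathcal D}$. The equation for $X$ and Lemma A.3 give the third. ∎

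By Lemmas A.1 and A.4, the set of $\mathcal D$ for which $\varphi_{\mathcal D}$ is satisfiable in $\mathcal K$ contains every system that fails to tile $\mathbb Z^2$ and no system that tiles a torus. It is therefore undecidable, which proves Theorem 4.2. ∎
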